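# The exact slowdown of graphlet random walks on regular graphs of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphlet random walk samples connected induced $k$-vertex subgraphs of a graph by replacing one vertex at a time. The published bounds on its mixing time are at least exponential in $k$, even for regular graphs. We determine the true dependence on $k$ for regular graphs of fixed degree $d\ge3$ and girth greater than $k+1$. On every sufficiently large connected graph of this kind, the walk mixes more slowly than the simple random walk by a factor $\Theta(k^\gamma)$, with constants depending only on $d$. Here $\gamma=\frac12+\frac1{2a}=1.7649\ldots$, where $a\in(0,\frac12)$ solves $2\Gamma(1-a)^2=\Gamma(1-2a)$. For fixed $d$ and $k$, the same slowdown holds with high probability on random $d$-regular graphs, where the walk has cutoff.

*Keywords:* Graph algorithms, Motif mining, Random walks, Mixing time, Critical exponents

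## 1. Introduction

A $k$-graphlet of a graph $G$ is a connected induced subgraph on $k$ vertices. The graph $\mathcal G_k$ has the $k$-graphlets as vertices, and two of them are adjacent when they share $k-1$ vertices. Running a random walk on $\mathcal G_k$ is a standard way to sample graphlets [2,3,4], and its cost is governed by the mixing time $t(\mathcal G_k)$. Agostini, Bressan and Haddadan [1] began the comparison of $t(\mathcal G_k)$ with the mixing time $t(G)$ of $G$ itself. For the variant in which adjacent graphlets must have a connected intersection, Bressan [5] proved
$$t(\mathcal G_k)\le k^{O(k)}(\Delta/\delta)^{k-1}\,t(G)\log n ,$$
where $G$ has $n$ vertices and degrees in $[\delta,\Delta]$. He also showed that the exponent of $\Delta/\delta$ is optimal. These results, and those of [6], describe the effect of unequal degrees. They leave open the cost of the size $k$ itself: on a regular graph the bound is still $k^{O(k)}t(G)\log n$.

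We determine this cost when $G$ is $d$-regular, $d\ge3$, and has girth greater than $k+1$. The two notions of adjacency then coincide. We prove (Theorems 1 and 2) that
$$c\,k^{\gamma}\,(t(G)-Ck)\;\le\; t(\mathcal G_k)\;\le\; C\,k^{\gamma}\,t(G)+C_{d,k},\qquad \gamma=1.7649\ldots,$$
where $c,C>0$ depend only on $d$. Since $t(G)=\Omega(\log n)$, this gives $t(\mathcal G_k)=\Theta(k^\gamma t(G))$ once $n$ is large in terms of $d$ and $k$. In general we do not quantify $C_{d,k}$. For two-sided expanders it can be replaced by $O(k^9)$, with $C$ depending also on the expansion, so there the formula holds for all $k\le(\log n)^{1/8}$ that satisfy the girth condition. For random regular graphs and fixed $k$ we obtain the slowdown without a girth assumption, together with cutoff (Theorem 3). We make no claim about irregular graphs or graphs with many short cycles.

The exponent is anomalous. A typical graphlet is a tree of diameter about $\sqrt k$. If mass moved diffusively within it, it would renew itself in $k^2$ steps, which suggests a slowdown of $k^{3/2}$. Simulations of the related "amoeba" algorithm for branched polymers have also found relaxation slower than the diffusive prediction [7].

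Our proof identifies the speed of the walk on the regular tree with an effective conductance. It estimates this conductance through a birth–death process in which the number of vertices is not conserved. Processes of this kind were studied by Puha [8], who obtained non-matching bounds on a critical exponent from the Dirichlet and Thomson principles. Fayolle, Krikun and Lasgouttes [9] derived closed equations for their lifetimes, and Lemma 3 is a version of that idea. The resulting equation is the schematic mode-coupling equation of glass physics [10,11]. The values of $a$ and $\gamma$ are familiar there from formal asymptotics, as is their appearance in constrained dynamics on trees [12]. We prove the asymptotics that we need. The main work is then to return to a fixed number of vertices while losing only constant factors. For cruder estimates we use the growth scheme of Luczak and Winkler [13], which Caraceni and Stauffer [14] applied to mixing times.

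### 1.1. Preliminaries and notation

Fix $d\ge3$ and let $b=d-1$ and $k\ge2$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $d$. Finite graphs are connected. Random walks are lazy, except for the non-backtracking walk. We write $t_\epsilon$ for the worst-case total variation mixing time, and $t=t_{1/4}$.

The function $\Gamma(1-\alpha)^2/\Gamma(1-2\alpha)$ decreases from $1$ to $0$ on $[0,\frac12)$. Let $a=0.3952\ldots$ be the point where it equals $\frac12$, and put
$$z=\frac1{2a},\qquad \gamma=z+\frac12 .$$

A *planted tree* is a finite, possibly empty, ancestor-closed set $A$ of vertices of the rooted $b$-ary tree. Its *slots* are the $(b-1)|A|+1$ vertices $v\notin A$ such that $A+v$ is planted. A nonempty $A$ consists of the root and $b$ planted trees $A_1,\dots,A_b$. Put
$$f=1-1/b,\qquad x=f^{b-1}/b,\qquad \pi(A)=x^{|A|}.$$
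In site percolation with parameter $1/b$, the cluster of the root equals $A$ with probability $f\pi(A)$. We use four known facts.

**Fact 1** (hitting time theorem). The total size of $N$ independent clusters equals $m$ with probability
$$\tfrac N{N+bm}\Pr[\mathrm{Bin}(N+bm,1/b)=m]\lesssim N(N+bm)^{-3/2}.$$
Moreover $\pi(|A|=j)\asymp(1+j)^{-3/2}$.

**Fact 2** ([13]). There is a random chain $\emptyset\subset A^1\subset A^2\subset\cdots$ in which $A^j$ is a uniform planted tree of size $j$.

**Fact 3** ([15]). A uniform planted tree of size $j$ has expected height $O(\sqrt j)$.

**Fact 4** ([16]). For a lazy reversible chain, the mixing time is within absolute constant factors of the largest expected hitting time of a set of stationary measure at least $1/4$. Consequently, suppose that from every start there is a random time of mean at most $T$ at which the law is within $1/10$ of stationarity. Then the mixing time is $O(T+1)$.

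## 2. Two auxiliary processes

### 2.1. The walk on the regular tree

Let $\mathbb T$ be the $d$-regular tree and let $(S_t)$ be the graphlet walk on $\mathbb T$. A step removes a leaf and adds another one. If $G$ is $d$-regular of girth greater than $k+1$, every connected set of at most $k+1$ vertices induces a tree. The covering map $\mathbb T\to G$ then sends $(S_t)$ to the walk on $\mathcal G_k$.

The isomorphism class of $S_t$, its *shape*, is a finite irreducible Markov chain. The graphlet graph of $\mathbb T$ has bounded degree and is quasi-isometric to $\mathbb T$. Hence it is nonamenable, the walk is transient, and $S_t$ converges to an end of $\mathbb T$.

Orient each edge $e$, and let $\psi_e(S)$ be the probability that the walk from $S$ converges to an end on the head side of $e$. Define
$$\Lambda(S,S')=\sum_e(\psi_e(S)-\psi_e(S'))^2,\qquad v_k=\mathbb E\,\Lambda(S_0,S_1),$$
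where $S_0$ has stationary shape.

Fix an edge $e$ and write $\psi=\psi_e$. A subtree containing an endpoint of $e$ is a pair $(A,B)$ of planted trees, with $A$ on the head side. For a function $F$ on subtrees of sizes $k$ and $k-1$, let
$$\mathcal E(F)=x^k\sum_{R\subset S,\ |R|=k-1,\ |S|=k}(F(S)-F(R))^2 .$$
Each $R$ lies in $\kappa=(d-2)(k-1)+2$ graphlets. We extend $\psi$ to $R$ by averaging over them.

**Lemma 1.**

(i) $|\Lambda(S,S')^{1/2}-\mathrm{dist}(S,S')^{1/2}|\lesssim\sqrt k$.

(ii) If $S_0$ has stationary shape, then $\mathbb E\Lambda(S_0,S_t)=v_kt$. From every start, $\mathrm{dist}(S_0,S_t)/t\to v_k$ almost surely.

(iii) $v_k\asymp k^{3/2}\mathcal E(\psi)$. Moreover $\mathcal E(\psi)\le\mathcal E(F)$ for every $F$ that equals $1$ on subtrees contained in the head side of $e$ and $0$ on subtrees contained in the tail side.

**Proof.** Consider the edges outside $S$ whose nearer endpoint is at distance $\ell$ from $S$. The probabilities of converging beyond them sum to $1$, and by symmetry each is at most $b^{-\ell}$. So $(\psi_e(S))_e$ is within $O(\sqrt k)$ in $\ell^2$ of the $0/1$ vector recording on which side of each edge a fixed vertex of $S$ lies. For two vertices, the squared distance between these vectors is their distance in $\mathbb T$. This proves (i).

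Each $\psi_e(S_t)$ is a bounded martingale, which gives the first claim of (ii). The second follows from (i) and Kingman's theorem applied to $\mathrm{dist}(S_s,S_t)+k$.

For (iii), let $N_j$ be the number of $j$-vertex subtrees per vertex of $\mathbb T$, that is, $1/j$ times the number containing a given vertex. Such a subtree has $(d-2)j+2$ boundary edges, so $N_j\asymp x^{-j}j^{-5/2}$ by Fact 1. The edges of the graphlet graph are partitioned into $\kappa$-cliques, one for each $R$. Thus the volume per vertex is $N_{k-1}\kappa(\kappa-1)$, and the sum of $(\psi(S)-\psi(S'))^2$ over edges is $\kappa x^{-k}\mathcal E(\psi)$. By the mass transport principle [17],
$$v_k=\frac d2\cdot\frac{\kappa\,x^{-k}\,\mathcal E(\psi)}{N_{k-1}\kappa(\kappa-1)}\asymp k^{3/2}\mathcal E(\psi).$$
Finally, $\psi$ is harmonic for $\mathcal E$, and $F-\psi\in\ell^2$ by the bound $b^{-\ell}$ above. Hence $\mathcal E(F)=\mathcal E(\psi)+\mathcal E(F-\psi)$. □

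Let $T_\ell$ be the first time at which $\mathrm{dist}(S_0,S_t)=\ell$. This distance changes by at most one per step.

**Lemma 2.** The shape chain has mixing time $O(k^{11/2})$. From every start, $v_k\,\mathbb ET_\ell\lesssim\ell+k^{13/2}$.

**Proof.** Let $F$ be a function of the shape, extended to size $k-1$ by averaging. Take independent chains $(A^j)$ and $(B^j)$ from Fact 2. Join $(A^k,\emptyset)$ to $(\emptyset,B^k)$ through the trees $(A^j,B^{k-j})$, using $2k$ removals and additions.

Give each shape a probability proportional to its number of copies per vertex, and call this the uniform law. The two endpoints of the path have independent uniform shapes. By Fact 1, each possible value of $(A^j,B^{k-j})$ has probability $O(x^kk^3)$. Hence its shape has density $O(k\cdot x^kk^3N_k)=O(k^{3/2})$ with respect to the uniform law. Cauchy–Schwarz gives, under that law,
$$\mathrm{Var}\,F\lesssim k^{7/2}\,\mathbb E\sum_{R\subset S}(F(S)-F(R))^2 .$$
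The expectation is $O(k)$ times the Dirichlet form of the walk. The stationary law has bounded density with respect to the uniform law, since the mean number of leaves is $\kappa N_{k-1}/N_k\asymp k$. So the relaxation time is $O(k^{9/2})$. Every shape has stationary probability at least $\exp(-Ck)$, and the first claim follows.

Let $q(S)=\mathbb E_S\Lambda(S_0,S_1)\lesssim k$, and let $\Theta(S)=\sum_{t\geq0}(\mathbb E_Sq(S_t)-v_k)$. Then $|\Theta|\lesssim k^{13/2}$, and $\Lambda(S_0,S_t)-v_kt+\Theta(S_t)$ is a martingale. Apply optional stopping and Lemma 1(i). □

### 2.2. A birth–death process

Consider the continuous-time chain on planted trees in which every slot is filled at rate $x$ and every childless vertex is deleted at rate $1$. It is reversible with respect to $\pi$, which has total mass $1/f$. It is also monotone: two copies can be coupled so that inclusion is preserved.

Let $u_t(A)$ be the probability that the chain started at $A$ is empty at time $t$, and let $p(t)=u_t(\emptyset)$. Let $\zeta$ be the hitting time of $\emptyset$. By the spectral theorem,
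$$p=f+y/b ,$$
where $y$ is a mixture of decaying exponentials with $y(0)=1$. Put
$$\phi=-y',\qquad w=p/f=1+y/(b-1).$$
Thus $\phi$ is a probability density with tail $y$. We write $*$ for convolution in time and $\hat F$ for the Laplace transform.

**Lemma 3.** For nonempty $A$ we have $u(A)=(bx)^{-1}\phi*\prod_iu(A_i)$. Moreover
$$w=f^{-b}\phi+\phi*w^b. \tag{1}$$

**Proof.** Until time $\zeta$, the $b$ subtrees evolve as independent copies of the chain. Let these copies run forever, and mark times at rate $1$ while all of them are empty. Then $\zeta$ is the first mark, and marks have intensity $q_A=\prod_iu(A_i)$. Let $l_A$ be the density of $\zeta$ and let $q=p^b$. Then $q_A=l_A+l_A*q$ and $u(A)=l_A*p$, so
$$\hat u(A)=\hat q_A\,\hat p/(1+\hat q).$$
The backward equation at $\emptyset$ reads $\phi/b=x(p-u(\{\text{root}\}))$. Hence $\hat\phi/b=x\hat p/(1+\hat q)$. Both claims follow, using $bx=f^{b-1}$. □

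**Lemma 4.** $y(t)\asymp(1+t)^{-a}$.

**Proof.** Write $\langle F\rangle=s\hat F(s)$, so that $\hat\phi=1-\langle y\rangle$. Expand $w^b=1+\frac b{b-1}(y+\Xi)$, where $\frac12y^2\le\Xi\le\frac12y^2+Cy^3$. Then (1) becomes
$$\frac{\langle y\rangle^2}{1-\langle y\rangle}=f^{1-b}s+\langle\Xi\rangle. \tag{2}$$

We compare $y$ with $h(t)=(1+t)^{-\alpha}$, which is also a mixture of exponentials. Suppose $\hat y\le\rho\hat h$ on $[s,\infty)$. Multiplying by a mixture of exponentials averages a Laplace transform over shifts to the right. Therefore
$$\widehat{y^2}(s)\le\rho\,\widehat{yh}(s)\le\rho^2\,\widehat{h^2}(s).$$
The same holds with all inequalities reversed.

The ratio $\rho(s)=\hat y(s)/\hat h(s)$ is continuous and tends to $1$ as $s\to\infty$. If it is unbounded, there are points $s\to0$ with $\rho(s)\to\infty$ at which $\rho$ attains its maximum over $[s,\infty)$. At such points, for any $\beta>0$,
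$$\langle y\rangle^2-\beta\langle y^2\rangle\ \ge\ \rho(s)^2\big(\langle h\rangle^2-\beta\langle h^2\rangle\big). \tag{3}$$
If $\inf\rho=0$, the reverse inequality holds along points $s\to0$ with $\rho(s)\to0$. We also use, for $0<\alpha<1$,
$$\langle(1+t)^{-\alpha}\rangle=\Gamma(1-\alpha)s^\alpha-\frac s{1-\alpha}+o(s)\qquad(s\to0).$$

First take $\alpha=0.35<a$ and $\beta$ slightly larger than $\frac12$. The bracket in (3) is then $\gtrsim s^{2\alpha}$. Since $y\to0$, (2) bounds the left side by $O(s)$. So $\rho$ is bounded. As $y$ is decreasing, $y(t)=O(t^{-0.35})$.

It follows that $\int y^3<\infty$ and $\langle y\rangle^3=o(s)$. Now (2) gives $\langle y\rangle^2-\frac12\langle y^2\rangle\asymp s$ as $s\to0$.

Next take $\alpha=a$ and $\beta=\frac12$. By the definition of $a$, the terms in $s^{2a}$ cancel, and the bracket equals $s/(2-4a)+o(s)$. By (3) and its reverse, $\rho$ is bounded away from $0$ and $\infty$. Thus $\langle y\rangle\asymp s^a$ for small $s$, and $y(t)\lesssim t^{-a}$. For the lower bound take $s=1/(Mt)$ with $t\geq1$ and $M$ a large constant:
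$$c(Mt)^{-a}\le\langle y\rangle\le s\int_0^ty+y(t)\le CM^{-1}t^{-a}+y(t).\qquad\square$$

The same equation has a second interpretation. Give the vertices of the $b$-ary tree independent *delays*, each exceeding $t$ with probability $p(t)$. A delay is finite with probability $1/b$, and in that case it has density $\phi$. Let $X_t$ be the set of vertices for which the delays on the path from the root, ends included, sum to at most $t$. This planted tree grows one vertex at a time. Let $J_t(A,v)\,dt$ be the probability that it jumps from $A$ to $A+v$ during $dt$.

**Lemma 5.** We have
$$\Pr[X_t=A]=\pi(A)u_t(A),\qquad J_t(A,v)=\pi(A+v)\,(u_t(A)-u_t(A+v)).$$
For $t,j\ge1$, $\Pr[|X_t|\ge j]\lesssim j^{-1/2}\exp(-cj/t^{2a})$.

**Proof.** For $A=\emptyset$ the identities say $\Pr[X_t=\emptyset]=p$ and $J=\phi/b$. For nonempty $A$, with $v$ in the $i$-th subtree, conditioning on the delay of the root gives
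$$\Pr[X=A]=\tfrac1b\,\phi*\prod_i\Pr[X=A_i],\qquad J(A,v)=\tfrac1b\,\phi*\Big(J(A_i,v)\prod_{i'\ne i}\Pr[X=A_{i'}]\Big). \tag{4}$$
By Lemma 3, the claimed expressions satisfy the same recursions.

The tree $X_t$ lies in the root cluster of the vertices with delay at most $t$. This cluster equals a given $A$ with probability
$$p\,\pi(A)\big((1-y)w^{b-1}\big)^{|A|}\le\pi(A)\exp(-|A|y^2/2).$$
Apply Fact 1 and Lemma 4. □

## 3. A lower bound on the mixing time of $\mathcal G_k$

**Theorem 1.** *We have $v_k\lesssim k^{-\gamma}$. Every $d$-regular graph $G$ of girth greater than $k+1$ satisfies $t(\mathcal G_k)\ge c\,k^\gamma(t(G)-Ck)$.*

We compare the two sides of an edge by how long they would survive in the birth–death process. Let $g_t(A)=\Pr_A[\zeta\le t]$, which is decreasing in $A$. For an event $\mathcal A$, write $\pi(\mathcal A)=\sum_A\pi(A)\Pr_A[\mathcal A]$, where $A$ is the initial tree.

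**Lemma 6.** For $t,j\ge1$ and $r=t^{2a}$,
$$\pi(|A|=j,\ \zeta\le t)\lesssim j^{-3/2}\exp(-cj/r),\qquad \pi(|A|=j,\ \zeta>t)\lesssim r^{-3/2}.$$
In particular, $\pi(|A|=j,\ t/2\le\zeta\le4t)\lesssim r^{-3/2}\exp(-cj/r)$.

**Proof.** By Fact 2, the average of $g_t$ over trees of size $j$ decreases with $j$. Also $u_t\ge fg_t$. Hence
$$j\,\pi(|A|=j,\ \zeta\le t)\lesssim\pi(j/2\le|A|\le j,\ \zeta\le t)\lesssim\Pr[|X_t|\ge j/2],$$
and Lemma 5 gives the first bound.

For the second we may assume $j<r$. Let $\chi=\exp(-1/j)$ and $Q(t)=\mathbb E\chi^{|X_t|}$. Then
$$Q=p+\tfrac\chi b\,\phi*Q^b,\qquad Q_\infty=f+\tfrac\chi bQ_\infty^b,\qquad Q_\infty\le1-cj^{-1/2}.$$
Define
$$H(t)=\sum_A\pi(A)\chi^{|A|}(p(t)-u_t(A))=Q_\infty w(t)-Q(t).$$
Monotonicity gives $H\ge0$, and $Q\ge Q_\infty$ gives $H\le y$. By (1),
$$H=\tfrac\chi b\Big(Q_\infty^bf^{-b}\phi+\phi*\big((Q_\infty w)^b-Q^b\big)\Big)\le C\phi+(1-cj^{-1/2})\,\phi*\big((1+Cy)H\big).$$

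Let $\tau=Mj^z$ with $M$ a large constant, and let $\omega(t)=(\tau+t)^{1/4}\exp(-st)$ with $s>0$. Since $a>1/4$, Lemma 4 gives
$$\int\omega(t+\xi)\phi(\xi)\,d\xi\le(1+C\tau^{-a})\,\omega(t).$$
Put $\Omega=\int\omega H$. Splitting at $\tau$ shows that $\int\omega yH\lesssim\tau^{5/4-2a}+\tau^{-a}\Omega$. Therefore
$$\Omega\le C\tau^{5/4-2a}+(1-cj^{-1/2}+C\tau^{-a})\,\Omega .$$
As $\tau^{-a}=M^{-a}j^{-1/2}$, for large $M$ we obtain $\Omega\lesssim j^{5z/4-1/2}$, uniformly in $s$.

Now let $\bar H(t)=\sum_A\pi(A)\chi^{|A|}(1-g_t(A))$. Conditioning on $\zeta$ gives $u=g-\frac1b\phi*g$, so $\bar H=H+\frac1b\phi*\bar H$. For large $M$ this implies $\int\omega\bar H\le4\Omega$. Let $s\to0$. Since $\bar H$ is decreasing, $\bar H(t)\lesssim j^{-1/2}(j^z/t)^{5/4}$. By Fact 2 again,
$$\pi(|A|=j,\ \zeta>t)\lesssim\bar H(t)/j\lesssim j^{-3/2}(j/r)^{5z/4}\le r^{-3/2},$$
because $5z/4>3/2$. □

Let
$$\mathcal E_t(i)=\sum_{A,v:\ |A+v|=i}\pi(A+v)\,(g_t(A)-g_t(A+v))^2 .$$

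**Lemma 7.** For $T,i\ge1$ and $r=T^{2a}$, $\displaystyle\int_T^{2T}\sum_{i'\ge i}\mathcal E_t(i')\,dt\lesssim r^{-1/2}\exp(-ci/r)$.

**Proof.** Send the current $\pi(A+v)(g_t(A)-g_t(A+v))\ge0$ from $A$ to $A+v$. By the backward equation, the net inflow at a nonempty $A$ is $\pi(A)\partial_tg_t(A)\ge0$.

Let $\tilde g$ equal $g_t$ on trees of size at least $i$, and $1$ on smaller trees. On the transitions counted by the sum, the decrease of $g_t$ is at most that of $\tilde g$. Summation by parts gives
$$\sum_{i'\ge i}\mathcal E_t(i')\le\sum_{|A|\ge i}(1-g_t(A))\,\pi(A)\,\partial_tg_t(A).$$
There is no boundary term at infinity, by Lemma 6. So the integral is at most $\pi(|A|\ge i,\ T<\zeta\le2T)$, and Lemma 6 bounds this as claimed. □

**Proof of Theorem 1.** Let $\zeta_A,\zeta_B$ be independent extinction times started from $A$ and $B$, with $\zeta_\emptyset=0$. Let $\log_2\eta$ be independent of them and uniform on $[-1,1]$. Define
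$$F(A,B)=\Pr[\eta\,\zeta_B<\zeta_A].$$
Then $F(A,\emptyset)=1$, $F(\emptyset,B)=0$ and $F(A,B)+F(B,A)=1$. Extend $F$ by $1$ and $0$ to the remaining subtrees on the two sides of $e$, so that Lemma 1(iii) applies. By symmetry and Jensen's inequality,
$$\mathcal E(F)\le2\sum_{\substack{i+j=k\\ i,j\ge1}}\ \sum_{|B|=j}\pi(B)\ \mathbb E\big[\mathcal E_{\eta\zeta_B}(i)\big].$$

The event $\eta\zeta_B\le1$ contributes $O(\exp(-ck))$. Indeed, by Lemma 6, $\pi(|B|=j,\zeta\le2)\lesssim\exp(-cj)$, and $\mathcal E_t(i)\lesssim i\exp(-ci)$ for $t\le1$.

Next let $T\geq1$ be a power of two and let $r=T^{2a}$. On $[T,2T]$, the density of $\eta\zeta_B$ is $O(T^{-1}\Pr[T/2\le\zeta_B\le4T])$. One of $i,j$ is at least $k/2$. By Lemmas 6 and 7, this range of times contributes at most
$$C\,T^{-1}\,r^{-3/2}\,r^{-1/2}\exp(-ck/r)=C\,r^{-z-2}\exp(-ck/r).$$
Summing over $T$ gives $\mathcal E(F)\lesssim k^{-z-2}$. Hence $v_k\lesssim k^{3/2-z-2}=k^{-\gamma}$.

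We turn to $G$. Let $t=t_{1/10}(\mathcal G_k)\lesssim t(\mathcal G_k)$, and fix a vertex $o$ of $\mathbb T$. Choose $S_0$ among the graphlets containing $o$ with probability proportional to its degree, so that its shape is stationary. Let $Y$ be a uniform vertex of $S_t$.

Under stationarity, a uniform vertex of a graphlet of $G$ is uniform in $G$. So the projection of $Y$ is within $1/10$ of uniform. By Lemma 1, $N=\mathrm{dist}(o,Y)$ satisfies $\mathbb EN\lesssim v_kt+k$. By symmetry, given $N$, the vertex $Y$ is uniform on the sphere of radius $N$.

Run an independent simple random walk on $\mathbb T$ from $o$ until it reaches distance $N$. It stops with the law of $Y$, after $O(\mathbb EN)$ expected steps. Fact 4 gives $t(G)\lesssim v_k\,t(\mathcal G_k)+k$. □

## 4. An upper bound on the mixing time of $\mathcal G_k$

**Theorem 2.** *We have $v_k\gtrsim k^{-\gamma}$. Every $d$-regular graph $G$ of girth greater than $k+1$ satisfies*
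$$t(\mathcal G_k)\le C\,k^\gamma\,t(G)+C_{d,k}.$$
*If moreover all eigenvalues of the normalized adjacency matrix of $G$ other than $1$ have modulus at most $\lambda<1$, then $t(\mathcal G_k)\le C_{d,\lambda}\,k^\gamma\,t(G)+Ck^9$.*

We dismantle a tree on one side of $e$ while growing one on the other side. This needs a growth process that has small energy and whose states are well spread.

**Lemma 8.** There is a random chain $\emptyset=Y_0\subset\dots\subset Y_k$ of planted trees, with $|Y_m|=m$, such that the following holds. Let $\nu(A)$ be the probability that it visits $A$, and let $\theta(A,v)$ be the probability that it moves from $A$ to $A+v$. Then
$$\sum_A\frac{\nu(A)^2}{\pi(A)}\lesssim k^{5/2},\qquad\sum_{A,v}\frac{\theta(A,v)^2}{\pi(A+v)}\lesssim k^\gamma .$$

**Proof.** Put $I_t(A)=\sum_vJ_t(A,v)$ and $\mu(t)=\mathbb E|X_t|$, so that $\mu'(t)=\sum_AI_t(A)$. For $t\ge1$, Lemma 5 gives $\mu(t)\lesssim t^a$ and $\mathbb E|X_t|^2\lesssim t^{3a}$. Define the functions of time
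$$\mathsf E=\sum_{A,v}\frac{J(A,v)*J(A,v)}{\pi(A+v)},\qquad\mathsf N=\sum_A\frac{I(A)*I(A)}{\pi(A)} .$$
By Lemma 5 and reversibility,
$$\sum_A\frac{\Pr[X_t=A]\Pr[X_s=A]}{\pi(A)}=p(t+s),\qquad\sum_{A,v}\frac{J_t(A,v)J_s(A,v)}{\pi(A+v)}=-p'(t+s).$$
Hence $\mathsf E(\sigma)=\sigma\phi(\sigma)/b$, and $\int_0^\sigma\mathsf E\asymp\sigma^{1-a}$ for $\sigma\ge1$ by Lemma 4.

Let $\mathcal TF=\phi*\phi*(w^{b-1}F)$ and $c_0=1/(b^2x)$. Substituting (4) gives
$$\mathsf E=c_0\,\phi*\phi+\mathcal T\mathsf E,\qquad\mathsf N\le C\,\phi*\phi+C\,\phi*\phi*\mu'*\mu'+\mathcal T\mathsf N. \tag{5}$$
In the second relation, $\mathcal T\mathsf N$ collects the pairs of slots lying in the same subtree of the root. The middle term bounds the other pairs, since $\sum_AI_t(A)u_s(A)\le\mu'(t)$. By induction on the height of $A$, both relations may be iterated with no remainder term.

Fix $T\ge1$. Let $(Z_m)$ be a random walk with step density $\phi*\phi$, and put
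$$W(\sigma)=\mathbb E\Big[\sum_{m\ge1}\mathbf 1\{Z_m\le T\}\prod_{i=1}^{m-1}w(Z_i)^{b-1}\ \Big|\ Z_0=\sigma\Big].$$
Iterating (5) gives
$$\int_0^T\mathsf E=c_0W(0),\qquad\int_0^T\mathsf N\lesssim W(0)+\int_0^TW\cdot(\mu'*\mu').$$

The function $W$ is decreasing, because $w$ is. Decompose the paths from $0$ at the step that crosses a level $\sigma\ge1$. Since $w\ge1$,
$$c_0W(0)\ \ge\ \Big(\int_0^\sigma\mathsf E\Big)\cdot\Pr[\sigma<Z_1-Z_0\le M\sigma]\cdot W((M+1)\sigma).$$
For a large constant $M$ the probability is at least $y(\sigma)-2y(M\sigma/2)\gtrsim\sigma^{-a}$. Therefore $W(\sigma)\lesssim T^{1-a}(1+\sigma)^{2a-1}$. Also $\int_0^\sigma\mu'*\mu'\le\mu(\sigma)^2\lesssim\sigma^{2a}$. Summing over dyadic ranges and using $4a>1$, we get
$$\int_0^T\mathsf N\lesssim T^{1-a}\,T^{4a-1}=T^{3a}. \tag{6}$$

Let $\xi_1,\xi_2,\dots$ be independent with density $\phi$. Then $\mu(t)=\frac1b\sum_{\ell\geq1}\Pr[\xi_1+\dots+\xi_\ell\le t]$. This is $\gtrsim t^a$ for large $t$, because $\mathbb E\min(\xi_1,t)\lesssim t^{1-a}$. On the other hand, $\mathbb E\min(|X_\infty|,k)\lesssim\sqrt k$.

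Take $T=M'k^z$ with $M'$ a large constant. At least half of $\mu(T/2)$ then comes from the event $\{|X_{T/2}|>k\}$. By Cauchy–Schwarz this event has probability $\gtrsim T^{2a}/T^{3a}\asymp k^{-1/2}$.

Condition on this event, and let $Y_m$ be the state of $X$ of size $m$. Then
$$\nu(A)\lesssim\sqrt k\int_0^{T/2}I_t(A)\,dt,\qquad\theta(A,v)\lesssim\sqrt k\int_0^{T/2}J_t(A,v)\,dt .$$
The two sums in the statement are therefore $\lesssim k\int_0^T\mathsf N\lesssim k^{5/2}$, by (6), and $\lesssim k\int_0^T\mathsf E\lesssim k^\gamma$. □

Lemma 8 controls the growth only on average over sizes. To handle each individual $k$, we grow the new tree on top of a fixed tree of random size.

**Lemma 9.** $\mathcal E(\psi)\gtrsim k^{-\gamma-3/2}$.

**Proof.** Since $\mathcal E(\psi)>0$, we may assume that $k$ is large. Let $Y,Y',Y''$ be independent chains from Lemma 8. Let $i$ be uniform in $\mathcal I=[k/3,2k/3]\cap\mathbb Z$, let $K=Y'_{k-i}$, and let $s$ be a uniform slot of $K$. Write $K\oplus_sB$ for $K$ with $B$ attached at $s$. Consider the path
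$$S^m=(Y_m,\ K\oplus_sY''_{i-m}),\qquad m=i,i-1,\dots,0,$$
where each move first removes a vertex from the first component and then adds one to the second. Since $\psi(A,B)+\psi(B,A)=1$, symmetry gives $\mathbb E\psi(S^i)=\frac12$.

Call $K$ *tame* if $\nu(K)\le Mk^{3/2}\pi(K)$ and $K$ has height at most $M\sqrt k$. By Lemma 8 and Markov's inequality, the first condition fails with probability $O(1/M)$. By Lemma 8, Cauchy–Schwarz and Fact 3, the second fails with probability $O(M^{-1/2})$. Fix $M$ so that $\mathbb E[\psi(S^i);K\text{ tame}]\ge\frac14$.

A given pair $(K,s)$ with $K$ tame has probability $O(k^{-1/2}\pi(K))$. For each $\ell$, define an unnormalized measure $\mathbb P_\ell$ as follows. It gives weight $\pi(K)$ to every pair $(K,s)$ with $|K|\in\mathcal I$ and $s$ at depth $\ell$. It sets $i=k-|K|$ and leaves $Y,Y''$ independent. A tame tree has slots at only $O(\sqrt k)$ depths, so for some $\ell\lesssim\sqrt k$,
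$$\mathbb E_\ell\,\psi(S^i)\gtrsim1. \tag{7}$$

*Weights of trees with marked slots.* Each ancestor of $s$ carries $b-1$ side trees, and $bx=f^{b-1}$. So the total weight of the pairs $(K,s)$ with $|K|=j$ is the probability that $(b-1)\ell$ independent clusters have total size $j-\ell$. By Fact 1,
$$\sum_{|K|=j,\ s\text{ at depth }\ell}\pi(K)\lesssim\ell\,k^{-3/2}\lesssim1/k\qquad(j\in\mathcal I). \tag{8}$$
Similarly, trees with two distinct marked slots at depth $\ell$ have total weight $O(\ell)$: the weight is constant for each depth of the branch point.

For a planted tree $D$, let
$$\rho(D)=\sum_{D=K\oplus_sB}\pi(K)\nu(B),$$
where $|K|\in\mathcal I$ and $s$ has depth $\ell$. We claim that
$$\sum_{|D|=j}\rho(D)^2/\pi(D)\lesssim k^{3/2}\qquad\text{for every }j\le k. \tag{9}$$
Expand the square as a sum over pairs $s,s'$. The terms with $s=s'$ are $\pi(K)\nu(B)^2/\pi(B)$. They total $O(k^{-1}k^{5/2})$ by (8) and Lemma 8.

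If $s\ne s'$, the subtrees $B,B'$ of $D$ at $s,s'$ are disjoint. Writing $K'$ for the rest of $D$, the term is $\pi(K')\nu(B)\nu(B')$. Given $K'$, the sum of $\nu(B)\nu(B')$ over pairs of the required total size is at most $k+1$. These terms therefore total $O(\ell k)$, which proves (9).

*The end of the path.* For a uniform planted tree $D$ of size $k$, the edge $e$ is uniform among the boundary edges of $(\emptyset,D)$, by mass transport. Hence the mean of $\psi(\emptyset,D)$ is $1/((d-2)k+2)$. By (9), Cauchy–Schwarz and $\psi^2\le\psi$,
$$\mathbb E_\ell\,\psi(S^0)=\sum_{|D|=k}\rho(D)\,\psi(\emptyset,D)\lesssim\big(k^{3/2}\cdot k^{-3/2}\cdot k^{-1}\big)^{1/2}=k^{-1/2}. \tag{10}$$

*The energy of the path.* The removal $(A+v,D)\to(A,D)$ has $\mathbb P_\ell$-weight $\theta(A,v)\rho(D)$. By (9) and Lemma 8, the squares of these weights, divided by $x^k=\pi(A+v)\pi(D)$, sum to $O(k^{\gamma+3/2})$.

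An addition $(A,K\oplus_sB)\to(A,K\oplus_s(B+v))$ determines $s$, which is the ancestor at depth $\ell$ of the new vertex. So its weight is $\pi(K)\nu(A)\theta(B,v)$. By (8) and Lemma 8, the corresponding sum is $O(k^{-1}k^{5/2}k^\gamma)$.

Cauchy–Schwarz now gives
$$\mathbb E_\ell\,[\psi(S^i)-\psi(S^0)]\lesssim\big(\mathcal E(\psi)\,k^{\gamma+3/2}\big)^{1/2}.$$
Together with (7) and (10), this proves the lemma. □

The last ingredient relates $t(G)$ to the non-backtracking walk on directed edges. Let $N_s$ be the distance traveled in $s$ steps by the simple random walk on $\mathbb T$.

**Lemma 10.** For every $\epsilon>0$ there is $M=M(d,\epsilon)$ with the following property. If $s\ge Mt(G)$, the non-backtracking walk on $G$, run from any directed edge for $N_s$ steps, is within $\epsilon$ of uniform.

**Proof.** Let $\beta_e^\ell$ be its law after $\ell$ steps from $e$. Let $\beta_o^\ell$ be the average of these laws over the edges leaving a vertex $o$. Drop the superscript to indicate averaging over $\ell=N_s$, and let $\approx$ denote an $\ell^1$ error that tends to $0$ as $M\to\infty$. The laws of $N_s$ and $N_s+1$ satisfy $\approx$, since $N_s$ is a transient lazy nearest-neighbor walk with constant bias away from $0$.

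Under $\beta_o$, the tail of the edge has the law of the simple random walk at time $s$, so it is nearly uniform. For a directed edge $h$ with reversal $\bar h$,
$$b\,\beta_o^{\ell+1}(h)+\beta_o^\ell(\bar h)=\beta_o^{\ell+1}(\text{edges with the same tail as }h).$$
Thus the function $h\mapsto b\beta_o(h)+\beta_o(\bar h)$ is $\approx1/n$. As $b\ge2$, this implies $\beta_o\approx$ uniform.

If $e$ has head $o$, then $b\beta_e^{\ell+1}+\beta_{\bar e}^\ell=d\beta_o^\ell$. Solving this relation together with the one for $\bar e$ gives $\beta_e\approx$ uniform. □

**Proof of Theorem 2.** Lemmas 1 and 9 give $v_k\gtrsim k^{-\gamma}$.

Call a law on the graphlets of $G$ *balanced* if it is uniform within each shape. By reversibility, the walk preserves this property. By Lemma 2, a balanced law becomes close to stationary within $O(k^{11/2})$ steps. In view of Fact 4, it suffices to stop the walk at a nearly balanced law.

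Lift the walk to $\mathbb T$. For $\ell\geq1$, the geodesic from $S_0$ to $S_{T_\ell}$ has a first edge $e_0$, and $S_{T_\ell}$ is planted at its last edge. Let $\sigma_\ell$ be the isomorphism class of this rooted tree. Condition on $(e_0,\sigma_\ell)$. By symmetry, the last edge is then the position of a non-backtracking walk after $\ell-1$ steps from $e_0$, and $S_{T_\ell}$ is a uniform copy of $\sigma_\ell$ planted there. If this edge is nearly uniform in $G$, and nearly independent of $\sigma_\ell$, the resulting law is nearly balanced.

Under the eigenvalue assumption, the non-backtracking walk is close to uniform after a deterministic number $O_{d,\lambda}(\log n)$ of steps [18]. Stop at the corresponding $T_\ell$. Since $\log n\lesssim t(G)$, Lemma 2 bounds the total expected time by $C_{d,\lambda}k^\gamma t(G)+Ck^9$.

In general we use a random $\ell$, so we first check that the law of $(e_0,\sigma_\ell)$ converges as $\ell\to\infty$. By transience, the probability that the walk meets $S_0$ after time $T_{\ell_0}$ tends to $0$ as $\ell_0\to\infty$. Until it does, $e_0$ is fixed, and the distance and rooted shape evolve by a rule that does not depend on the distance. Under this rule, the rooted shapes at successive record distances form a finite Markov chain.

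From every state, this chain moves with positive probability to the path rooted at an endpoint. Indeed, the walk can rearrange its tree into such a path while keeping the root [1, Lemma 1], and then advance by one vertex. The chain therefore has a unique limit law, which proves the convergence.

Take $s=Mt(G)+s_0$, with $s_0$ large in terms of $d$ and $k$, and stop at $T_\ell$ for an independent $\ell=N_s+1$. Then $(e_0,\sigma_\ell)$ is nearly independent of $\ell$, so the stopped law is nearly balanced by Lemma 10. By Lemma 2, the expected time is at most $Ck^\gamma t(G)+C_{d,k}$. □

## 5. Random regular graphs

**Theorem 3.** *Fix $d\ge3$, $k\ge2$ and $\epsilon\in(0,1)$. With probability tending to $1$, a uniformly random $d$-regular graph $G$ on $n$ vertices satisfies*
$$t_\epsilon(\mathcal G_k)=(1+o(1))\,\frac{\log_{d-1}n}{v_k}.$$
*Hence $t(\mathcal G_k)/t(G)$ converges in probability to $\frac{d-2}{2d\,v_k}\asymp k^\gamma$.*

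**Proof.** Lubetzky and Sly [19] proved that the following hold with high probability.

- The mixing time satisfies $t(G)\sim\frac{2d}{d-2}\log_bn$.
- For fixed $\eta>0$, the non-backtracking walk from any directed edge is within $o(1)$ of uniform after $(1+\eta)\log_bn$ steps.
- Every ball of radius $R=\lfloor\frac15\log_bn\rfloor$ contains at most one cycle.

Let $Z$ be the set of vertices on cycles of length at most $k+1$. Its size is bounded in probability. The walk on $\mathcal G_k$ agrees with the projected walk on $\mathbb T$ until it meets $Z$.

Start at distance at least $m$ from $Z$, and let $L_t$ be the distance from $S_0$ of a uniform vertex of $S_t$. Given $L_t$, this vertex is the endpoint of a non-backtracking walk. By the property of balls, it projects to any given vertex with probability $O(b^{-\min(L_t,R)})$. Nonamenability gives $\sum_t\mathbb E\,b^{-L_t/2}<\infty$. Hence the probability of meeting $Z$ within $\log^2n$ steps is at most
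$$C_{d,k}\,|Z|\,\big(b^{-m/2}+b^{-R}\log^2n\big).$$
From any start, the walk reaches distance $m$ from $Z$ in an expected time bounded in terms of $d,k,m$ and $|Z|$. Letting $m\to\infty$ slowly, we may therefore work with the projected walk, at the cost of $o(\log n)$ steps.

By Lemma 1(ii), at any time between $(1+2\eta)\log_bn/v_k$ and $\log^2n$ the distance from $S_0$ exceeds $(1+\eta)\log_bn+1$ with high probability. As in the proof of Theorem 2, the law is then within $o(1)$ of balanced. A further $\log\log n$ steps mix the shape.

Conversely, at time $(1-2\eta)\log_bn/v_k$, a walk started far from $Z$ lies with high probability in a ball of $O(n^{1-\eta})$ vertices. The graphlets in this ball have stationary measure $o(1)$. Finally, $v_k\asymp k^{-\gamma}$ by Theorems 1 and 2. □

## References

[1] M. Agostini, M. Bressan, S. Haddadan, Mixing time bounds for graphlet random walks, Inf. Process. Lett. 152 (2019) 105851.

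[2] M.A. Bhuiyan, M. Rahman, M. Rahman, M. Al Hasan, GUISE: uniform sampling of graphlets for large graph analysis, in: IEEE ICDM 2012, pp. 91–100.

[3] P. Wang, J.C.S. Lui, B. Ribeiro, D. Towsley, J. Zhao, X. Guan, Efficiently estimating motif statistics of large networks, ACM Trans. Knowl. Discov. Data 9 (2) (2014) 8.

[4] M. Bressan, F. Chierichetti, R. Kumar, S. Leucci, A. Panconesi, Motif counting beyond five nodes, ACM Trans. Knowl. Discov. Data 12 (4) (2018) 48.

[5] M. Bressan, Efficient and near-optimal algorithms for sampling small connected subgraphs, ACM Trans. Algorithms 19 (3) (2023) 26.

[6] R. Matsuno, A. Gionis, Improved mixing time for k-subgraph sampling, in: SIAM SDM 2020, pp. 568–576.

[7] P.H.W. van der Hoek, A. Rosa, R. Everaers, Amoeba Monte Carlo algorithms for random trees with controlled branching activity: efficient trial move generation and universal dynamics, arXiv:2406.19547.

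[8] A.L. Puha, Critical exponents for a reversible nearest particle system on the binary tree, Ann. Probab. 28 (2000) 395–415.

[9] G. Fayolle, M. Krikun, J.-M. Lasgouttes, Birth and death processes on certain random trees: classification and stationary laws, Probab. Theory Relat. Fields 128 (2004) 386–418.

[10] E. Leutheusser, Dynamical model of the liquid-glass transition, Phys. Rev. A 29 (1984) 2765–2773.

[11] U. Bengtzelius, W. Götze, A. Sjölander, Dynamics of supercooled liquids and the glass transition, J. Phys. C 17 (1984) 5915–5934.

[12] G. Perrupato, T. Rizzo, Exact dynamical equations for kinetically-constrained-models, arXiv:2212.05132.

[13] M. Luczak, P. Winkler, Building uniformly random subtrees, Random Struct. Algorithms 24 (2004) 420–443.

[14] A. Caraceni, A. Stauffer, Polynomial mixing time of edge flips on quadrangulations, Probab. Theory Relat. Fields 176 (2020) 35–76.

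[15] P. Flajolet, A. Odlyzko, The average height of binary trees and other simple trees, J. Comput. Syst. Sci. 25 (1982) 171–213.

[16] Y. Peres, P. Sousi, Mixing times are hitting times of large sets, J. Theor. Probab. 28 (2015) 488–519.

[17] R. Lyons, Y. Peres, Probability on Trees and Networks, Cambridge University Press, 2016.

[18] E. Lubetzky, Y. Peres, Cutoff on all Ramanujan graphs, Geom. Funct. Anal. 26 (2016) 1190–1216.

[19] E. Lubetzky, A. Sly, Cutoff phenomena for random walks on random regular graphs, Duke Math. J. 153 (2010) 475–510.
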